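# DIMENSION-FREE CONVERGENCE OF THE MOMENT RELAXATIONS OF NONCONVEX QUADRATIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a quadratic polynomial over the unit ball of $\mathbb R^n$ under $r$ quadratic inequalities, convex or not, all the polynomials being bounded by 1 on the ball. We show that the order of the moment relaxation needed for a given accuracy is independent of $n$ and grows only like $\log r$. If the relaxation of order $N$ is feasible, then some point of the ball satisfies all the constraints up to $O(\sqrt{\log r/N})$. This is optimal up to a constant factor when $r$ is large and $\log r\le N\le\sqrt r$. Order $O(\epsilon^{-5/2}\log r)$ solves the minimization problem up to an error $\epsilon$ in both the criterion and the constraints. If the minimizer is unique and nondegenerate, with condition number $\kappa$, then order $O(\kappa^{25}\log r)$ is exact. For a compact set defined by concave quadratic constraints with a Slater point, order $O(r^4\epsilon^{-3/2})$ gives relative error $\epsilon$ without any normalization of the data.

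**Key words.** global optimization, nonconvex quadratic programming, moment relaxations, sums of squares, degree bounds

**AMS subject classifications.** 90C20, 90C22, 90C26, 14P10

## 1. Introduction.

Let $p,g_1,\dots,g_r$, with $r\ge2$, be real polynomials of degree at most two on $\mathbb R^n$. Let $g_0(x):=1-|x|^2$, and let $B$ be the closed Euclidean unit ball. We study the problem

$$\mathbb P_K\mapsto p_K^*:=\min_{x\in K}p(x),\qquad K:=\{x\mid g_i(x)\ge0,\ i=0,\dots,r\}.\tag{1.1}$$

No convexity is assumed, and an equation may be entered as two inequalities. Lasserre [13] associated with (1.1) the linear matrix inequality (LMI) problems

$$\mathbb Q_K^N\mapsto\inf_y\Big\{\sum_\alpha p_\alpha y_\alpha\ \Big|\ y_0=1,\ M_N(y)\succeq0,\ M_{N-1}(g_iy)\succeq0,\ i=0,\dots,r\Big\},\tag{1.2}$$

where $M_N(y)$ and $M_{N-1}(g_iy)$ are the moment and localizing matrices. He proved that their values increase to $p_K^*$, and that $\mathbb Q_K^1$ is exact for convex problems having Karush–Kuhn–Tucker multipliers. He also found that order two solved most of his nonconvex quadratic test problems. His paper ends by asking for classes of problems in which the size of the required LMI can be told in advance.

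Much is now known when the problem is fixed and $N\to\infty$. Fang and Fawzi [8] obtained the error $O(n^2/N^2)$ on the sphere for $N\ge Cn$, and Slot [21] obtained the rate $N^{-2}$ on the ball. Optimal rates for general constraints have been announced by Blomenhofer et al. [6], with constants that depend on $n$ and on the data. Finite convergence holds under the standard optimality conditions (Nie [16]; see [24] for quantitative versions). These results do not give an order that is independent of $n$. For degree three or more no such order exists, even for random forms on the sphere [11].

For quadratic data, the known results of this nature concern $N=1$. For instance, Nemirovski, Roos, and Terlaky [15] proved an approximation ratio $O(\log r)$ over an intersection of concentric ellipsoids. A feasible first relaxation also has an exact solution of rank $O(\sqrt r)$ [4, 17] and, for positive semidefinite data, an approximate solution of rank $O(\epsilon^{-2}\log r)$ [22]. A feasible point, however, is a solution of rank one. The exact algorithms of Barvinok [3] and of Grigoriev and Pasechnik [10] are polynomial for fixed $r$, but their exponent grows at least linearly with $r$ and they are not convex relaxations.

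In this paper we show that, for quadratic programs, the required order is governed by the *logarithm of the number of constraints* and not by the number of variables. In (a)–(c) below, all the polynomials are bounded by 1 on $B$. All implied constants are absolute.

(a) If $\mathbb Q_K^N$ is feasible, some point of $B$ satisfies every constraint up to $O(\min\{\sqrt{\log r/N},\,r/N\})$ (Theorem 4.1). For large $r\ge N^2$, the worst case is exactly of order $\min\{1,\sqrt{\log r/N}\}$ (Theorem 5.1).

(b) At order $O(\epsilon^{-5/2}\log r)$, the value $\inf\mathbb Q_K^N$ is at least the minimum of $p$ under the constraints loosened by $\epsilon$, minus $\epsilon$ (Theorem 4.2). For fixed $\epsilon$, the matrices in this LMI have size $n^{O(\log r)}$.

(c) If the minimizer is unique and has condition number $\kappa$ in the sense of Assumption 6.1, then the relaxation of order $O(\kappa^{25}\log r)$ is exact (Theorem 6.2).

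(d) If concave quadratic constraints define a compact set with a Slater point, then order $O(r^4\epsilon^{-3/2})$ gives relative error $\epsilon$ for every quadratic criterion. No normalization, ball constraint, or loosening is needed (Corollary 4.3).

We do not know whether the exponent $5/2$ in (b) can be lowered to 2.

The proofs reweight a feasible moment sequence until its covariance is small in every direction, and then round it. Reweighting by powers of linear forms comes from Barak, Kelner, and Steurer [1] and Barak, Kothari, and Steurer [2]. We recall seeing the linear form chosen by maximization, under the name of argmax rounding, in connection with quantum de Finetti theorems, and we do not claim that device as new. The de Finetti theorem of Brandão and Harrow [7] has an error of the same shape as (a), with the logarithm of the dimension in place of $\log r$. Gaussian sampling and rank reduction are used as in [15, 22] and [4, 17].

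Section 2 fixes notation, and section 3 contains the reweighting and rounding arguments. The convergence theorems are in section 4 and the lower bound is in section 5. Section 6 treats exactness and the degree of the Karush–Kuhn–Tucker polynomials.

## 2. Notation and preliminary results.

A *quadratic* is a polynomial $h(x)=h(0)+b^Tx+x^TA_hx$ with $A_h$ symmetric, and $\|h\|:=\max_B|h|$. For matrices, $\|\cdot\|$ is the operator norm. Separating the even and odd parts of $h$ gives

$$|b|\le\|h\|,\qquad\|A_h\|\le2\|h\|,\qquad|\nabla h(x)|\le(1+4|x|)\|h\|.\tag{2.1}$$

The *violation* at $x$ is $v(x):=\max\{0,-g_1(x),\dots,-g_r(x)\}$. We put
$$K_\epsilon:=\{x\in B\mid v(x)\le\epsilon\},\qquad p_\epsilon^*:=\min_{K_\epsilon}p,$$
a minimum over the empty set being $+\infty$. The letters $C,C_1,c$, and so on denote positive absolute constants unless defined otherwise.

Let $\mathcal Q_N$ be the cone of polynomials $\sigma+\sum_{i=0}^r\sigma_ig_i$, where $\sigma$ and the $\sigma_i$ are sums of squares (s.o.s.) of degree at most $2N$ and $2N-2$, respectively. Let $\mathcal B_N$ be the subcone in which $\sigma_1=\dots=\sigma_r=0$. Then
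$$\mathcal B_j\mathcal B_k\subset\mathcal B_{j+k},\qquad\sigma\mathcal Q_k\subset\mathcal Q_{j+k}\quad\text{if $\sigma$ is s.o.s. of degree at most }2j.$$

A feasible solution $y$ of $\mathbb Q_K^N$ is the same as a linear functional $L$ on the polynomials of degree at most $2N$, with $L(1)=1$ and $L\ge0$ on $\mathcal Q_N$. We call such an $L$ *feasible of order $N$*. If $w$ is s.o.s. of degree at most $2j$ and $L(w)>0$, then
$$L_w(f):=L(wf)/L(w)$$
is feasible of order $N-j$.

The *mean* and *covariance* of $L$ are $a:=L(x)$ and $\Sigma:=L(xx^T)-aa^T\succeq0$. For every quadratic $h$,

$$L(h)=h(a)+\operatorname{tr}(A_h\Sigma).\tag{2.2}$$

Taking $h=g_0$ gives $|a|^2+\operatorname{tr}\Sigma\le1$.

The following facts are standard. Part (c) is the strong duality of Josz and Henrion [12].

**Lemma 2.1.**

(a) *A quadratic that is nonnegative on $B$ belongs to $\mathcal B_1$.*

(b) *Let $h$ be a quadratic with $\|h\|\le1$. If $\varphi$ is a univariate polynomial of degree at most $2l+1$, nonnegative on $[-1,1]$, then $\varphi(h)\in\mathcal B_{2l+1}$.*

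(c) *If $\deg f\le2N$ and $L(f)>0$ for every feasible $L$ of order $N$, then $f\in\mathcal Q_N$.*

*Proof.* Part (a) is the S-lemma [18].

(b) By the Markov–Lukács theorem [23, Theorem 1.21.1], $\varphi(s)=(1+s)\sigma_1(s)+(1-s)\sigma_2(s)$ with $\sigma_1,\sigma_2$ s.o.s. of degree at most $2l$. Apply (a) to $1\pm h$.

(c) By induction, $1-x^{2\alpha}\in\mathcal B_N$ for $|\alpha|\le N$. Hence
$$2(1\pm x^\alpha x^\beta)=(x^\alpha\pm x^\beta)^2+(1-x^{2\alpha})+(1-x^{2\beta})\in\mathcal B_N,\qquad|\alpha|,|\beta|\le N,$$
and 1 is an interior point of $\mathcal Q_N$. If $f\notin\mathcal Q_N$, some nonzero $L$ is nonnegative on $\mathcal Q_N$ and has $L(f)\le0$. Since $L(1)>0$, it can be normalized to be feasible. □

## 3. From moments to points.

We first show that order $k$ is enough to reduce the variance to $4/k$ in all directions at once.

**Proposition 3.1.** *Let $L$ be feasible of order $k\ge1$. There is a square $\sigma$ of degree at most $2k-2$ such that*
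$$L(\sigma)\ge\tfrac12,\qquad2^{k-1}-\sigma\in\mathcal B_{k-1},$$
*and the covariance of $L_\sigma$ satisfies $\Sigma\preceq(4/k)I$.*

*Proof.* If $k\le4$, take $\sigma=1$ and use $\operatorname{tr}\Sigma\le1$. Let $k>4$ and write $\tilde x:=(1,x)$. Choose a unit vector $u=(u_0,\bar u)\in\mathbb R^{n+1}$ that maximizes
$$\Phi(u):=L\big((u^T\tilde x)^{2k}\big).$$
The maximum $\lambda$ is at least $\Phi(1,0,\dots,0)=1$. Put
$$\sigma:=(u^T\tilde x)^{2k-2},\qquad X:=L(\sigma\tilde x\tilde x^T)\succeq0,\qquad\theta:=1/(2k-1).$$
Lemma 2.1(a) gives $2-(u^T\tilde x)^2\in\mathcal B_1$. Factoring the difference of powers then gives $2^{k-1}-\sigma\in\mathcal B_{k-1}$.

For a unit vector $e\perp u$ and real $\tau$, we have $\Phi(u+\tau e)\le\lambda(1+\tau^2)^k$. Comparing the terms of first and second order in $\tau$ yields
$$e^TXu=0,\qquad e^TXe\le\theta\lambda.\tag{3.1}$$
Moreover, $u^TXu=\lambda$. Since $|\tilde x|^2=2-g_0$,
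$$\lambda\le\operatorname{tr}X\le2L(\sigma)=2X_{00}.\tag{3.2}$$
In particular $L(\sigma)\ge1/2$. By (3.1), $X_{00}\le\lambda u_0^2+\theta\lambda$, and so (3.2) gives $u_0^2\ge1/2-\theta>0$.

Now let $z\in\mathbb R^n$ be a unit vector, and put $\tilde z:=(-z^T\bar u/u_0,\ z)$. Then $\tilde z\perp u$ and $|\tilde z|^2\le1/u_0^2$. A variance is at most the second moment about any point, so
$$z^T\Sigma z\le\frac{\tilde z^TX\tilde z}{X_{00}}\le\frac{\theta\lambda}{u_0^2X_{00}}\le\frac{2\theta}{1/2-\theta}=\frac4{2k-3}\le\frac4k.\qquad\square$$

This reweighting keeps the constraints, but it may increase the criterion. To prevent this, we first multiply by a Chebyshev polynomial in $p$. That factor favors small values of $p$ more strongly than $\sigma$ can favor large ones.

**Proposition 3.2.** *Let $\|p\|\le1$ and $0<\Delta\le1$. Let $k,l\ge1$ be integers with*
$$l\sqrt\Delta\ge k+\log_2(1/\Delta)+2.$$
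*If $L$ is feasible of order $k+2l$, there is a feasible $\hat L$ of order 1, with covariance at most $(4/k)I$, such that $\hat L(p)\le L(p)+3\Delta$.*

*Proof.* Let $t:=L(p)$, which lies in $[-1,1]$ by Lemma 2.1(a). With $T_l$ the Chebyshev polynomial of degree $l$, put
$$w(s):=T_l(1+t+2\Delta-s)^2,\qquad W:=4^{l\sqrt\Delta}/4.$$
If $t+2\Delta\le s\le1$, the argument of $T_l$ is in $[-1,1]$, so $w(s)\le1$. If $s\le t+\Delta$, then $w(s)\ge W$, because
$$T_l(1+\Delta)\ge\tfrac12(1+\sqrt\Delta)^l\ge\tfrac12\,2^{l\sqrt\Delta}.$$
Consequently, for all $s\in[-1,1]$,
$$w(s)\ge\tfrac13W(t+\Delta-s),\qquad w(s)(s-t-2\Delta)\le2.\tag{3.3}$$
Write $w$ for $w(p)$, a square of degree at most $4l$. By Lemma 2.1(b), both inequalities in (3.3), with $s=p$, have certificates in $\mathcal B_{2l+1}$. The first one gives $L(w)\ge W\Delta/3$.

The functional $L_w$ is feasible of order $k$. Let $\sigma$ be the square that Proposition 3.1 provides for it, and put $\hat L:=L_{\sigma w}$. Then $\hat L$ has the required covariance, and
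$$L(\sigma w)\ge\tfrac12L(w)\ge W\Delta/6.$$
Multiplying the second certificate by $\sigma$ gives an element of $\mathcal B_{k+2l}$. Hence
$$L\big(\sigma w\,(p-t-2\Delta)\big)\le2L(\sigma)\le2^k.$$
Since $W\ge4^{k+1}/\Delta^2$, we conclude that
$$\hat L(p)-t-2\Delta\le\frac{6\cdot2^k}{W\Delta}\le\Delta.\qquad\square$$

A functional with small covariance can be rounded in two ways.

**Proposition 3.3.** *Let $L$ be feasible of order 1, with covariance $\Sigma\preceq\theta I$, where $\theta>0$. Let $h_1=g_0,h_2,\dots,h_m$ be quadratics.*

(a) *There is $x\in B$ with $|h_j(x)-L(h_j)|\le80\sqrt{\theta\log(5m)}\,\|h_j\|$ for all $j$.*

(b) *There are $x\in B$ and $S\succeq0$ with $\operatorname{tr}S\le m\theta$ and $h_j(x)=L(h_j)-\operatorname{tr}(A_{h_j}S)$ for all $j$.*

*Proof.* (a) Assume $\|h_j\|\le1$, and put $\tau:=\sqrt{50\,\theta\log(5m)}$. If $\tau>1$, any $x\in B$ will do, so let $\tau\le1$. Let $\xi$ be a centered Gaussian vector with covariance $\Sigma$. For $h=h_j$, (2.2) gives
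$$h(a+\xi)-L(h)=\nabla h(a)^T\xi+Z,\qquad Z:=\xi^TA_h\xi-\operatorname{tr}(A_h\Sigma).$$
By (2.1), the first term is Gaussian with variance at most $25\theta$. Its absolute value exceeds $\tau$ with probability at most $2e^{-\tau^2/(50\theta)}=2/(5m)$.

The term $Z$ has the law of $\sum_i\mu_i(\gamma_i^2-1)$, where the $\gamma_i$ are independent standard Gaussians and the $\mu_i$ are the eigenvalues of $\Sigma^{1/2}A_h\Sigma^{1/2}$. These satisfy
$$|\mu_i|\le2\theta,\qquad\sum_i\mu_i^2\le4\theta\operatorname{tr}\Sigma\le4\theta.$$
Since $\log\mathbb E\,e^{t(\gamma_i^2-1)}\le2t^2$ for $|t|\le1/4$, we have $\log\mathbb E\,e^{tZ}\le8\theta t^2$ for $|t|\le1/(8\theta)$. Taking $t=\pm\tau/(16\theta)$ gives
$$\Pr(|Z|>\tau)\le2e^{-\tau^2/(32\theta)}\le2/(5m).$$

By the union bound, some $\hat x$ satisfies $|h_j(\hat x)-L(h_j)|\le2\tau$ for all $j$. The case $j=1$ gives $|\hat x|^2\le1+2\tau$. The nearest point $x$ of $B$ is therefore within distance $\tau$ of $\hat x$, and $|\nabla h_j|\le9$ on the segment between them. The total error is at most $11\tau\le80\sqrt{\theta\log(5m)}$.

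(b) Write $\Sigma=VV^T$, where $V$ has full column rank. If this rank exceeds $m$, choose a unit vector $e$ with $\nabla h_j(a)^TVe=0$ for all $j$. Replace $(a,\Sigma)$ with
$$\big(a+Ve,\ V(I-ee^T)V^T\big).$$
Each quantity $h_j(a)+\operatorname{tr}(A_{h_j}\Sigma)$ is unchanged. The matrix $\Sigma$ decreases in the semidefinite order, and its rank drops by one.

Repeating this step, we reach a pair $(x,S)$ with $\operatorname{rank}S\le m$ and $0\preceq S\preceq\theta I$. Finally, $g_0(x)=L(g_0)+\operatorname{tr}S\ge0$, so $x\in B$. □

## 4. Dimension-free convergence.

We begin with feasibility.

**Theorem 4.1.** *Let $\|g_i\|\le1$ for all $i$, and put*
$$\epsilon_N:=\min\Big\{160\sqrt{\frac{\log(5r+5)}N},\ \frac{8(r+1)}N\Big\}.$$
*If $\mathbb Q_K^N$ is feasible, then $K_{\epsilon_N}\ne\emptyset$. Consequently, if $v(x)>\epsilon_N$ for every $x\in B$, then*
$$-1=\sigma+\sum_{i=0}^r\sigma_ig_i,$$
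*with $\sigma,\sigma_i$ s.o.s. and all terms of degree at most $2N$.*

*Proof.* Proposition 3.1 gives a feasible functional of order 1 with covariance at most $(4/N)I$. Apply Proposition 3.3 to $g_0,\dots,g_r$. Part (a) gives the first bound, and part (b) with (2.1) gives the second. The last assertion is Lemma 2.1(c) with $f=-1$, whose hypothesis is vacuous when no feasible functional exists. □

*Example 1.* Let $A_1,\dots,A_r$ be symmetric matrices of norm at most 1, and consider the max-min problem
$$\gamma:=\max_{x\in B}\ \min_ix^TA_ix.$$
Take $g_i=(x^TA_ix-t)/2$ with $t\in[0,1]$. The supremum of those $t$ for which $\mathbb Q_K^N$ is feasible lies in $[\gamma,\gamma+2\epsilon_N]$. Thus, with polynomially many matrices, order $O(\epsilon^{-2}\log n)$ determines $\gamma$ up to $\epsilon$.

We now turn to the value of the relaxation.

**Theorem 4.2.** *Let $\|p\|\le1$ and $0<\epsilon\le1$.*

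(a) *If $\|g_i\|\le1$ for all $i$ and $N\ge C\min\{\epsilon^{-5/2}\log r,\ \epsilon^{-3/2}r\}$, then*
$$p_\epsilon^*-\epsilon\le\inf\mathbb Q_K^N\le p_K^*.$$

(b) *If the $g_i$ are concave, of arbitrary norm, and $N\ge C\epsilon^{-3/2}r$, then*
$$p_K^*-\epsilon\le\inf\mathbb Q_K^N\le p_K^*.$$

*Proof.* The upper bounds hold because evaluation at a point of $K$ is feasible. For the lower bounds, let $k$ be either of the integers
$$k_1:=\big\lceil320^2\epsilon^{-2}\log(5r+10)\big\rceil,\qquad k_2:=\big\lceil16(r+2)/\epsilon\big\rceil.$$
Put $\Delta:=\epsilon/6$ and $l:=\lceil2k/\sqrt\Delta\rceil$. Then $k\ge\log_2(1/\Delta)+2$, so Proposition 3.2 applies, and $k+2l=O(k/\sqrt\epsilon)$.

Let $L$ be feasible of order at least $k+2l$. Proposition 3.2 gives $\hat L$ with covariance at most $(4/k)I$ and $\hat L(p)\le L(p)+\epsilon/2$. Apply Proposition 3.3 to $\hat L$ and the $r+2$ quadratics $g_0,\dots,g_r,p$, using part (a) if $k=k_1$ and part (b) if $k=k_2$. Under the normalization in (a), we obtain $x\in K_\epsilon$ with $p(x)\le L(p)+\epsilon$. This proves (a).

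For (b), take $k=k_2$. Since $A_{g_i}\preceq0$, we have $g_i(x)=\hat L(g_i)-\operatorname{tr}(A_{g_i}S)\ge0$. Hence $x\in K$, and the estimate for $p(x)$ is unchanged. □

If $p\le t$ is imposed as an additional constraint and $t$ is found by bisection, Theorem 4.1 gives the accuracy of Theorem 4.2(a) already at order $O(\epsilon^{-2}\log r)$.

For concave constraints, affine invariance removes the normalization altogether.

**Corollary 4.3.** *Let $g_1,\dots,g_r$ be concave quadratics. Assume that $K:=\{g_1\ge0,\dots,g_r\ge0\}$ is compact and that all the $g_i$ are positive at some common point. Form $\mathbb Q_K^N$ without $g_0$. Then, for every quadratic $p$, every $0<\epsilon\le1$, and every $N\ge Cr^4\epsilon^{-3/2}$,*
$$0\le p_K^*-\inf\mathbb Q_K^N\le\epsilon\,\big(\max_Kp-\min_Kp\big).$$

*Proof.* The relaxations are invariant under affine changes of variables and positive scalings of the $g_i$. Place the origin at a maximizer of $\sum_i\log g_i$ on $K$, and scale so that
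$$g_i=1+\ell_i-q_i,$$
with $\ell_i$ linear and $q_i$ a positive semidefinite form. Optimality of the origin gives $\sum_i\ell_i=0$.

The form $D:=\sum_i(q_i+\ell_i^2)$ is positive definite because $K$ contains no line. Choose coordinates in which $D=r^2|x|^2$. If $|x|\le1/(2r)$, then $|\ell_i|\le1/2$ and $q_i\le1/4$, so $x\in K$.

Put $\mu_i:=1+\ell_i=g_i+q_i$. Both $\mu_i$ and $r-\mu_i=\sum_{j\ne i}\mu_j$ have certificates of order 1 in terms of $g_1,\dots,g_r$. Moreover,
$$r^2g_0=r^2-D=\sum_ig_i+\frac1r\sum_i\big[\mu_i(r-\mu_i)^2+(r-\mu_i)\mu_i^2\big].$$
Thus $g_0$ has a certificate of order 2, and $K\subset B$. It follows that a functional feasible of order $N+1$ without $g_0$ is feasible of order $N$ with $g_0$.

We may assume that $p(0)=0$ and $\max_Kp-\min_Kp=1$. Then $|p|\le1$ on the ball of radius $1/(2r)$, so $\|p\|\le2r+4r^2\le6r^2$. Apply Theorem 4.2(b) to $p/(6r^2)$ with accuracy $\epsilon/(6r^2)$. □

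*Example 2.* For an indefinite quadratic over the intersection of two ellipsoids with a common interior point, order $O(\epsilon^{-3/2})$ gives relative error $\epsilon$. The constant depends neither on $n$ nor on the shape and position of the ellipsoids.

## 5. A matching lower bound.

Let $e(r,N)$ be the supremum of $\min_Bv$ over all $n$ and all systems of $r$ quadratics, with $\|g_i\|\le1$, for which $\mathbb Q_K^N$ is feasible.

**Theorem 5.1.** *There is an absolute constant $r_0$ such that, for all $N\ge1$ and $r\ge\max\{N^2,r_0\}$,*
$$c\min\Big\{1,\sqrt{\frac{\log r}N}\Big\}\le e(r,N)\le C\min\Big\{1,\sqrt{\frac{\log r}N}\Big\}.$$
*The lower bound is attained with $n=O(N)$.*

We use the following theorem of Grigoriev [9] and Schoenebeck [19]. There are constants $\alpha,\beta>0$ such that, for every sufficiently large $\nu$, there is a system of $M$ equations $z_iz_jz_k=c_e$, where $c_e=\pm1$ and $1\le M\le\beta\nu$, in $\nu$ variables, with two properties:

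- Every $z\in\{\pm1\}^\nu$ violates at least $M/4$ of the equations.
- There is a linear functional $E$ on the polynomials of degree at most $\alpha\nu$, with $E(1)=1$, that is nonnegative on squares. It vanishes on the multiples, within that degree, of all $z_i^2-1$ and all $z_iz_jz_k-c_e$.

*Proof of Theorem* 5.1. The upper bound follows from Theorem 4.1 and $v\le1$. For the lower bound, take such a system with $\alpha\nu\ge4N$ and $M=O(N)$.

(i) *The variables.* To each equation $e$ attach $w_e=(w_{e1},\dots,w_{e4})\in\mathbb R^4$, whose first three entries stand for the three variables of $e$. Put $n:=4M$ and $x:=w/\sqrt n$. Let $F\subset\mathbb R^n$ be the subspace on which entries standing for the same variable agree, and let $P$ be the orthogonal projection onto $F^\perp$.

Let $\rho(x)\in\mathbb R^J$, with $J:=5M$, list the residuals
$$w_{e1}^2-1,\quad w_{e2}^2-1,\quad w_{e3}^2-1,\quad w_{e1}w_{e2}-w_{e4},\quad w_{e3}w_{e4}-c_e.$$
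Each is at most $1+|w_e|^2$ in absolute value, so $|\rho(x)|_1\le25M$ on $B$. We claim that
$$|Px|^2\le1/128\quad\Longrightarrow\quad|\rho(x)|_1\ge M/32.\tag{5.1}$$

Let $\bar w$ be the projection of $w$ onto $F$. Let $z_i$ be the sign of the common entry of $\bar w$ that stands for the $i$th variable, chosen arbitrarily if that entry is zero or absent. Since $|w-\bar w|^2\le M/32$, at most $M/8$ equations have $|w_e-\bar w_e|\ge1/2$. Hence at least $M/8$ equations are violated by $z$ and have $|w_e-\bar w_e|<1/2$.

Suppose that all five residuals of such an equation were less than $1/4$ in absolute value. Then $|w_{ej}|>\sqrt3/2$ for $j\le3$, so these entries would have the signs given by $z$. The last two residuals would then force $w_{e1}w_{e2}w_{e3}$ to have the sign of $c_e$, a contradiction. This proves (5.1).

(ii) *A small set of tests.* Put
$$m:=\min\{J,\lfloor(\log r)/10\rfloor\},\qquad\delta:=\sqrt{m/(8J)}.$$
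We show that there are $s_1,\dots,s_{r-1}\in\{\pm1\}^J$ such that
$$\max_is_i^T\rho\ge\tfrac12\delta\,|\rho|_1\qquad\text{for all }\rho\in\mathbb R^J.\tag{5.2}$$

Divide the coordinates into $m$ blocks of size at most $2J/m$. Fix $\rho$, and let $s$ be a uniformly random sign vector. For each block $G$, the Paley–Zygmund inequality and symmetry give
$$\Pr\big(s_G^T\rho_G\ge\tfrac12|\rho_G|_2\big)\ge3/32>1/11.$$
Also, $\tfrac12|\rho_G|_2\ge\delta|\rho_G|_1$. The blocks are independent, so $s^T\rho\ge\delta|\rho|_1$ with probability at least $11^{-m}\ge r^{-1/4}$.

The unit sphere of $\ell_1^J$ has a $\delta/2$-net of cardinality at most $(1+4/\delta)^J\le(13\sqrt J)^J$. Choose the $s_i$ independently. The probability that some net point has $s_i^T\rho<\delta$ for all $i$ is at most
$$\exp\big(J\log(13\sqrt J)-(r-1)r^{-1/4}\big).$$
This is less than 1 for $r\ge r_0$, because $J=O(N)=O(\sqrt r)$. Approximation by the net gives (5.2).

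(iii) *The constraints.* Put
$$g_i(x):=-\frac{s_i^T\rho(x)}{25M}\quad(1\le i<r),\qquad g_r(x):=-|Px|^2.$$
These quadratics have norm at most 1. By (5.1) and (5.2), every $x\in B$ satisfies
$$v(x)\ge\min\{1/128,\ \delta/1600\}\ge c\min\{1,\sqrt{\log r/N}\}.$$

It remains to show that $\mathbb Q_K^N$ is feasible. For the equation $z_iz_jz_k=c_e$, substitute $w_e=(z_i,z_j,z_k,z_iz_j)$, and let $L$ be the composition of this substitution with $E$. The substitution at most doubles degrees. It sends each of $g_0,\dots,g_r$ to a combination of multiples, of degree at most 4, of the polynomials $z_i^2-1$ and $z_iz_jz_k-c_e$. Thus $L$ is nonnegative on squares of degree at most $2N$, and $L(fg_i)=0$ whenever $\deg f\le2N-2$. Hence $L$ is feasible of order $N$. □

## 6. Karush–Kuhn–Tucker polynomials of degree known in advance.

Lasserre [13] interprets the multipliers in a representation of $p-p_K^*$ as polynomial Karush–Kuhn–Tucker multipliers. We now bound their degree without reference to $n$.

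**Assumption 6.1.** *All of $p,g_1,\dots,g_r$ have norm at most 1. The point $x^*\in K$ has multipliers $\lambda_0,\dots,\lambda_r\ge0$, that is,*
$$\nabla p(x^*)=\sum_i\lambda_i\nabla g_i(x^*),\qquad\lambda_ig_i(x^*)=0\quad\text{for all }i.$$
*With $\mathcal I:=\{i\mid\lambda_i>0\}$ and $H:=A_p-\sum_i\lambda_iA_{g_i}$, a number $\kappa\ge1$ satisfies the following conditions:*

(i) $\sum_i\lambda_i\le\kappa$, *and* $\lambda_i\ge1/\kappa$ *for* $i\in\mathcal I$;

(ii) $H+\kappa\sum_{i\in\mathcal I}\nabla g_i(x^*)\nabla g_i(x^*)^T\succeq I/\kappa$;

(iii) $p(x)-p(x^*)+\kappa v(x)\ge|x-x^*|^2/\kappa$ *for all* $x\in B$.

We call $\kappa$ a *condition number*. By (iii), $x^*$ is the unique global minimizer. Remark 6.3 shows that a finite $\kappa$ exists for a unique minimizer under the usual second-order conditions.

**Theorem 6.2.** *Let Assumption* 6.1 *hold, and let $N\ge C\kappa^{25}\log r$. Then*
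$$p(x)-p_K^*-\frac{|x-x^*|^2}{4\kappa}\in\mathcal Q_N.$$
*In particular, $\min\mathbb Q_K^N=p_K^*$, the polynomial $p-p_K^*$ has multipliers of degree at most $2N-2$, and every optimal solution of $\mathbb Q_K^N$ has first-order moments $x^*$.*

*Proof.* Put $z:=x-x^*$, $s:=|z|^2$, and $f:=p-p_K^*$. Note that $0\le s\le4$ on $B$. We say that an inequality holds *in* a cone if the difference of its two sides belongs to that cone.

Let $h$ be a quadratic with $\|h\|\le1$ and $h(x^*)=0$. Write $h=\ell+q$, where $\ell:=\nabla h(x^*)^Tz$ and $q:=z^TA_hz$. By (2.1), the polynomials $25s-\ell^2$ and $4s^2-q^2=(2s-q)(2s+q)$ are s.o.s. Also, $s(4-s)\in\mathcal B_2$. Therefore
$$h^2\le50s+8s^2\le82s\ \text{ in }\mathcal B_2,\qquad h^4\le82^2s^2\ \text{ in }\mathcal B_4.\tag{6.1}$$

*A certificate that is accurate near $x^*$.* Let $t:=2\kappa^2$. For $i\in\mathcal I$, write $g=g_i=\ell_i+q_i$ as above. We use the identities
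$$g=g(1-tg)^2+\frac t2g^2(1-tg)^2+\frac{3t}2g^2-\frac{t^3}2g^4,$$
$$g^2=\frac12\ell_i^2-q_i^2+\frac12(\ell_i+2q_i)^2.$$
Together with (6.1), they give
$$g_i\ge\tfrac34t\,\ell_i^2-Ct^3s^2\quad\text{in }\mathcal Q_4.$$
The Karush–Kuhn–Tucker conditions say that $f=\sum_i\lambda_ig_i+z^THz$. By (i), $\frac34t\lambda_i\ge\kappa$ for $i\in\mathcal I$. Hence (i) and (ii) yield
$$f\ge s/\kappa-C_1\kappa^7s^2\quad\text{in }\mathcal Q_4.\tag{6.2}$$

*A certificate that is accurate away from $x^*$.* The quadratic $\tilde p:=f-s/\kappa$ has norm at most 6. By (iii), $\tilde p\ge-\kappa\epsilon$ on $K_\epsilon$. Apply Theorem 4.2(a) to $\tilde p/6$. It gives $L(\tilde p)\ge-7\kappa\epsilon$ for every feasible $L$ of order $N_1:=\lceil C\epsilon^{-5/2}\log r\rceil$. By Lemma 2.1(c),
$$f\ge s/\kappa-\eta\quad\text{in }\mathcal Q_{N_1},\qquad\eta:=8\kappa\epsilon.\tag{6.3}$$

*Joining the certificates.* Put $y:=1-s/4\in\mathcal B_1$. For an odd integer $j\ge3$, write
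$$1=y^{j+1}+(1-y^j)+y^js/4.$$
The first term is a square. The second equals $(s/4)(1+y+\dots+y^{j-1})$. It is s.o.s. because the last factor is a positive univariate polynomial in $y$. The third belongs to $\mathcal B_{j+1}$.

Since $f+1/\kappa+\kappa f^2/4$ is a square, (6.1) applied to $f/2$ gives
$$f\ge-1/\kappa-82\kappa s\quad\text{in }\mathcal B_2.\tag{6.4}$$
Multiply (6.2), (6.3), and (6.4) by the three terms, in that order, and add. With $N_2:=j+\max\{5,N_1\}$, we obtain $f\ge\psi(s)$ in $\mathcal Q_{N_2}$, where
$$\psi(s):=y^{j+1}\Big(\frac s\kappa-C_1\kappa^7s^2\Big)+(1-y^j)\Big(\frac s\kappa-\eta\Big)-\frac{y^js}4\Big(\frac1\kappa+82\kappa s\Big).$$

For $0\le s\le4$, we have $y^js\le4/(j+1)$ and $1-y^j\le js/4$. The total coefficient of $s/\kappa$ in $\psi$ is $1-y^js/4-y^j/4\ge1/2$. Thus, with $C_2:=C_1+21$,
$$\psi(s)\ge s\Big(\frac1{2\kappa}-\frac{4C_2\kappa^7}{j+1}-\frac{\eta j}4\Big).$$
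Let $j$ be the least odd integer not smaller than $32C_2\kappa^8$. Take $\epsilon:=1/(16\kappa^2j)$, so that $\eta=1/(2\kappa j)$. Then $\psi(s)\ge s/(4\kappa)$ on $[0,4]$.

The degree of $\psi$ is at most $j+3$. By Lemma 2.1(b), applied with $h=s/2-1$, we have $\psi(s)-s/(4\kappa)\in\mathcal B_{j+4}$. Hence $f-s/(4\kappa)\in\mathcal Q_{N_2}$. Since $1/\epsilon=O(\kappa^{10})$, we have $N_2=O(\kappa^{25}\log r)$.

Finally, $L(f)\ge L(s)/(4\kappa)\ge0$ for every feasible $L$ of order $N\ge N_2$, with equality for evaluation at $x^*$. An optimal $L$ therefore has $0=L(s)=|a-x^*|^2+\operatorname{tr}\Sigma$, and so $a=x^*$. □

Multipliers of the form $(1-tg_i)^2$ go back to the constructive proofs of Putinar's theorem; see Schweighofer [20]. Joining a local certificate to a global one is also the pattern of Marshall [14] and Nie [16]. Here both certificates, and the partition of unity joining them, have degrees independent of $n$.

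**Remark 6.3.** Suppose that the data are normalized, that $x^*$ is the unique global minimizer, and that it has multipliers for which $H$ is positive definite on
$$\{z\mid\nabla g_i(x^*)^Tz=0,\ i\in\mathcal I\}.$$
Then Assumption 6.1 holds for all large $\kappa$.

Indeed, (i) and (ii) hold for every $\kappa$ beyond some $\kappa_0$, by Finsler's lemma. The proof of (6.2) uses only these two conditions. Evaluating that certificate on $B$ gives $f+\Lambda v\ge s/\kappa_0-C_1\kappa_0^7s^2$ for some $\Lambda$, which implies (iii) near $x^*$ for large $\kappa$. On the rest of $B$, the function $f$ is positive wherever $v=0$, and (iii) follows by compactness. In particular, a unique minimizer that satisfies the conditions of [16] has a finite condition number.

## 7. Conclusion.

For normalized quadratic programs over the ball, an order of relaxation that suffices for a given accuracy can be named in advance. It does not involve the number of variables, and it is logarithmic in the number of constraints. The same is true of an order that gives the exact value, once the condition number of a unique minimizer is bounded.

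For approximate feasibility, the bound $\sqrt{\log r/N}$ is sharp when $r$ is large and $\log r\le N\le\sqrt r$. We have not determined the best exponent of $\epsilon$ in Theorem 4.2, the best rate when $r$ is fixed, or the best exponent of $\kappa$ in Theorem 6.2.

## REFERENCES

[1] B. Barak, J. Kelner, and D. Steurer, *Rounding sum-of-squares relaxations*, in Proc. STOC, 2014.

[2] B. Barak, P. Kothari, and D. Steurer, *Quantum entanglement, sum of squares, and the log rank conjecture*, in Proc. STOC, 2017.

[3] A. Barvinok, *Feasibility testing for systems of real quadratic equations*, Discrete Comput. Geom., 10 (1993), pp. 1–13.

[4] A. Barvinok, *Problems of distance geometry and convex properties of quadratic maps*, Discrete Comput. Geom., 13 (1995), pp. 189–202.

[5] D. Bienstock, *A note on polynomial solvability of the CDT problem*, SIAM J. Optim., 26 (2016), pp. 488–498. (A polynomial-time algorithm for the problem of Example 2, based on [3].)

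[6] A. T. Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas, and J. Vera, *Optimal degree bounds for sum-of-squares representations*, arXiv:2610.24638, 2026.

[7] F. Brandão and A. Harrow, *Quantum de Finetti theorems under local measurements with applications*, Comm. Math. Phys., 353 (2017), pp. 469–506.

[8] K. Fang and H. Fawzi, *The sum-of-squares hierarchy on the sphere and applications in quantum information theory*, Math. Program., 190 (2021), pp. 331–360.

[9] D. Grigoriev, *Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity*, Theoret. Comput. Sci., 259 (2001), pp. 613–622.

[10] D. Grigoriev and D. Pasechnik, *Polynomial-time computing over quadratic maps I: Sampling in real algebraic sets*, Comput. Complexity, 14 (2005), pp. 20–52.

[11] S. Hopkins, P. Kothari, A. Potechin, P. Raghavendra, T. Schramm, and D. Steurer, *The power of sum-of-squares for detecting hidden structures*, in Proc. FOCS, 2017.

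[12] C. Josz and D. Henrion, *Strong duality in Lasserre's hierarchy for polynomial optimization*, Optim. Lett., 10 (2016), pp. 3–10.

[13] J. B. Lasserre, *Global optimization with polynomials and the problem of moments*, SIAM J. Optim., 11 (2001), pp. 796–817.

[14] M. Marshall, *Representations of non-negative polynomials, degree bounds and applications to optimization*, Canad. J. Math., 61 (2009), pp. 205–221.

[15] A. Nemirovski, C. Roos, and T. Terlaky, *On maximization of quadratic form over intersection of ellipsoids with common center*, Math. Program., 86 (1999), pp. 463–473.

[16] J. Nie, *Optimality conditions and finite convergence of Lasserre's hierarchy*, Math. Program., 146 (2014), pp. 97–121.

[17] G. Pataki, *On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues*, Math. Oper. Res., 23 (1998), pp. 339–358.

[18] I. Pólik and T. Terlaky, *A survey of the S-lemma*, SIAM Rev., 49 (2007), pp. 371–418.

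[19] G. Schoenebeck, *Linear level Lasserre lower bounds for certain k-CSPs*, in Proc. FOCS, 2008.

[20] M. Schweighofer, *Optimization of polynomials on compact semialgebraic sets*, SIAM J. Optim., 15 (2005), pp. 805–825.

[21] L. Slot, *Sum-of-squares hierarchies for polynomial optimization and the Christoffel–Darboux kernel*, SIAM J. Optim., 32 (2022), pp. 2612–2635.

[22] A. M.-C. So, Y. Ye, and J. Zhang, *A unified theorem on SDP rank reduction*, Math. Oper. Res., 33 (2008), pp. 910–920.

[23] G. Szegő, *Orthogonal Polynomials*, 4th ed., AMS, Providence, RI, 1975.

[24] *Quantitative bounds on the exact relaxation order of the Sum-of-Squares hierarchy*, preprint, arXiv:2612.20930, 2026.
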